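# One Nominal Policy for Every Demand: Polylogarithmic Congestion Bounds for the Log-Population Tax on Two-Way Networks with Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-population tax makes a large multi-team routing game linearly solvable. How to choose its nominal policy, and how much congestion remains at equilibrium, were left open. We show that one nominal policy, chosen without knowledge of the demand, is within a polylogarithmic factor of optimal for all demands at once. We work in the large population limit, on a two-way network with $n$ intersections, with a horizon of at least $n$ times a polylogarithmic factor. Travel costs unknown to the operator must be small relative to the tax coefficient. If vehicles can wait off the road, the guarantee holds for the peak link load on every such network. Without off-road waiting, it holds for the time-summed link load when degrees and capacities are bounded. Both guarantees remain valid when the operator cannot tell the teams apart. For the team-specific tax, a logarithmic factor is unavoidable.

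## I. Introduction

Road tolls are set long before the traffic they act on, and the origin–destination (O/D) demand of a given day is hard to predict. A Traffic System Operator (TSO) would therefore like a toll rule that relieves congestion whatever the demand turns out to be.

Fixed tolls can enforce an optimal flow, but they are computed from the demand [3], [4]. Demand-independent optimal tolls of this kind exist only for special latency functions [5]. Marginal-cost pricing needs no forecast [6], but the drivers' equilibrium routes then depend on the entire O/D matrix.

Tanaka, Nekouei, Pedram and Johansson [2] proposed a tax with a much simpler equilibrium. The TSO announces a nominal policy $R$, which is a Markov chain on the network, and charges the logarithm of the ratio between observed and nominal turning fractions. The mean-field equilibrium then solves a linearly solvable control problem [7]. Pedram and Tanaka [1] extended this to teams with different O/D pairs and costs. All teams share one $R$, a matrix $A$ weights their taxes, and the policies follow from a backward recursion in which the team sizes do not appear. Neither paper bounds the congestion at equilibrium, and [1] closes by asking how $R$ and $A$ should be chosen.

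The difficulty is that $R$ is shared. With $A=\alpha I$ and no travel costs, each team follows a *bridge* of $R$, that is, the chain conditioned on the team's endpoints. One chain must spread long trips over the network while keeping short trips local, and it cannot distinguish two vehicles at the same node at the same time. Giving each O/D pair its own time window does not solve the problem. Each pair would get about a $1/n^2$ share of the horizon, and without off-road waiting, passing vehicles would merge with waiting ones.

This paper answers the question of [1] for two-way networks and long horizons. We construct a demand-independent $R$ whose equilibrium congestion is within a polylogarithmic factor of the best centralized routing of the actual demand. Theorem 1 bounds the peak load when vehicles can wait off the road. Theorem 2 bounds the total load without off-road waiting, for bounded degrees and capacities. Both theorems also cover the anonymous tax, for which the TSO only counts vehicles. For our $R$, the linear recursion predicts the anonymous equilibrium up to an inverse-polynomial error.

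The closest earlier work is on oblivious routing. Räcke [8], [9] showed that every undirected network has an $O(\log n)$-competitive oblivious routing, in which each O/D pair is prescribed its own path distribution. After [10], a single electrical routing was recently shown to attain this ratio [11]. An electrical flow, however, is the net flow of a random walk after opposite traversals cancel, whereas vehicles load a road on every traversal. Xu, Chiang and Rexford [12] obtain optimal routing from one product-form path measure, with weights fitted to the demand. Markov bridges were proposed for network transport in [13], and the random-walk routing of [14] has a guarantee that depends on expansion. To our knowledge, no polylogarithmic guarantee was known for the bridges of a single chain without such an assumption.

Our construction uses Räcke's decomposition [8], the random intermediate destinations of Valiant and Brebner [15], and the cut-matching argument of Khandekar, Rao and Vazirani [16]. Czerner and Räcke [17] combined these tools for compact routing, and the idea of mixing by following single-commodity flows is taken from them. Their scheme reads labels and headers carried by each packet. The new steps here are the reduction to one chain with no headers, the analysis of the anonymous equilibrium, and the removal of the off-road states.

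Section II states the model. Section III gives the results and the construction, Section IV an example, and Section V the remaining questions. The longer proofs are in the Appendix.

## II. Problem Formulation

The road network is a connected undirected graph $G=(V,E)$ with $n\ge4$ intersections. Road $uv$ has an integer capacity $c_{uv}=c_{vu}\in[1,U]$ in each direction. We write $c(X,Y)$ for the total capacity of the roads from $X$ to $Y$. Drivers move for $T$ steps on one of two traffic graphs.

- The **plain graph** has node set $V$, both directions of every road, and a loop at every node. Trips begin and end at intersections, as in the grid example of [1].
- The **parking graph** adds three off-road nodes at each $v$: an origin lot $v^-$, a waiting bay $v^\circ$ and a destination lot $v^+$. The added links are $v^-\to v^\circ$, $v^\circ\to v^+$, $v^\circ\to v$, $v\to v^\circ$ and a loop at each new node. A trip from $o$ to $d$ begins at $o^-$ and ends at $d^+$.

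Only roads have capacities.

### A. Routing policy

Team $l$ is a continuum of drivers of mass $D_l>0$. They start at the origin $o_l$ at time $0$ and must be at the destination $d_l\ne o_l$ at time $T$. Let $|D|=\sum_lD_l$.

A nominal policy is a sequence of stochastic matrices $R_t=(R_t^{ij})$, $0\le t<T$, on the traffic graph. A link with $R_t^{ij}=0$ is closed at time $t$. For a path $p$, let $R(p)$ be the product of the entries along $p$. We use the same notation for other policies and for weights. A *route* of team $l$ is a $T$-step path from its origin to its destination with $R(p)>0$.

An *assignment* $F$ puts mass $F_l(p)\ge0$ on the routes of each team, with $\sum_pF_l(p)=D_l$. It determines link flows $f_t^{ij}$, node masses $f_t^i=\sum_jf_t^{ij}$ and turning fractions $Q_t^{ij}=f_t^{ij}/f_t^i$. The turning fractions of team $l$ alone are $Q_{l,t}^{ij}$.

### B. Cost functions and incentives

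*1) Travel cost.* A driver of team $l$ pays $C_{l,t}^{ij}=C_t^{ij}+\xi_{l,t}^{ij}$ for a link. The TSO knows $C_t^{ij}$. About the private part it knows only that $0\le\xi_{l,t}^{ij}\le\bar C$. The sums along $p$ are written $C_l(p)$, $C(p)$ and $\xi_l(p)$.

*2) Congestion cost.* Fix $\alpha>0$. The **team tax** on a link is $\alpha\log(Q_{l,t}^{ij}/R_t^{ij})$. This is the large population form of the tax of [1] with $A=\alpha I$. The **anonymous tax** is $\alpha\log(Q_t^{ij}/R_t^{ij})$, which is the tax of [2] applied to all drivers together.

Under the anonymous tax a route costs
$$J_l(p)=C_l(p)+\alpha\log\frac{Q(p)}{R(p)} .$$
If $p$ contains an unused link, its first unused link leaves an occupied node and has tax $-\infty$, so we set $J_l(p)=-\infty$. Under the team tax, $Q_l$ replaces $Q$ and "unused" means unused by team $l$.

**Definition 1.** An assignment is an *equilibrium* if every team uses only routes that minimize its cost $J_l$.

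Used routes have finite cost. Hence at an equilibrium $F$ all routes of all teams have finite cost, and
$$\sum_{l,p}\big(F_l(p)-F_l'(p)\big)J_l(p)\le0\quad\text{for every assignment }F'.\tag{1}$$

### C. Measures of congestion

With maxima over directed roads, define
$$\mathrm{peak}(f)=\max_{t,(u,v)}\frac{f_t^{uv}}{c_{uv}},\qquad \mathrm{total}(f)=\max_{(u,v)}\sum_t\frac{f_t^{uv}}{c_{uv}} .$$
Let $\mathrm{OPT}_{\rm peak}$ and $\mathrm{OPT}_{\rm total}$ be the least values attainable in $T$ steps by a planner who knows the demand and may use every link.

Let $D(X,Y)$ be the mass with origin in $X$ and destination in $Y$, and put
$$\kappa=\max_{\emptyset\ne X\subsetneq V}\frac{D(X,V\setminus X)}{c(X,V\setminus X)} .$$
Every driver counted in the numerator must cross the cut. This gives the first two bounds below, and summing over singletons gives the third:
$$\mathrm{OPT}_{\rm total}\ge\kappa,\qquad \mathrm{OPT}_{\rm peak}\ge\kappa/T,\qquad |D|\le\kappa n^2U.\tag{2}$$

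## III. Main Results

### A. Large population limit

**Lemma 1.** *Suppose every team has a route. Under either tax an equilibrium exists and its link flows are unique. Under the team tax, $F_l(p)\propto R(p)e^{-C_l(p)/\alpha}$ is an equilibrium. It is generated by*
$$z_{l,t}^i=\sum_jR_t^{ij}e^{-C_{l,t}^{ij}/\alpha}z_{l,t+1}^j,\qquad Q_{l,t}^{ij}=R_t^{ij}e^{-C_{l,t}^{ij}/\alpha}\frac{z_{l,t+1}^j}{z_{l,t}^i},\tag{3}$$
*where $z_{l,T}$ is the indicator of the team's destination.*

*Proof.* See Appendix A. ∎

Recursion (3) is that of [1], [2] with an infinite terminal penalty. It involves neither the masses nor the other teams.

### B. A nominal policy for every demand

Both theorems assume
$$\alpha>0,\qquad \alpha\ge16\,T^3n^4U^2\,\bar C.\tag{4}$$
When the teams differ only in their O/D pairs and the travel costs are known, $\bar C=0$ and every $\alpha>0$ is allowed.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Consider the parking graph of any network $G$ as in Section II. Let $T\ge c_0\,n\log^3n\,\log(nU)$ and assume (4). There is a nominal policy $R$, depending only on $G$, $T$, $\alpha$ and the known costs, under which every O/D pair has a route. For all teams, masses and private costs, the equilibrium of either tax satisfies*
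$$\mathrm{peak}(f)\le c_0\log^5n\,\log(nUT)\cdot\mathrm{OPT}_{\rm peak}.$$
*The equilibrium flows of the two taxes differ by at most $2|D|/(Tn^2U)$ on each link at each step.*

**Theorem 2.** *For all $\Delta$ and $U$ there is a constant $c_1$ with the following property. Consider the plain graph of a network with degrees at most $\Delta$ and capacities at most $U$. Let $T\ge c_1n\log^4n$ and assume (4). Then the conclusions of Theorem 1 hold with the peak bound replaced by*
$$\mathrm{total}(f)\le c_1\log^5n\,\log T\cdot\kappa\le c_1\log^5n\,\log T\cdot\mathrm{OPT}_{\rm total}.$$

Theorem 1 is proved in Section III-E and Theorem 2 in Appendix D. Taking zero costs and the team tax in Theorem 2 gives a statement about graphs alone.

**Corollary 1.** *Every connected graph with bounded degrees and capacities carries a time-inhomogeneous Markov chain whose bridges form an $O(\log^6n)$-competitive oblivious routing. The chain lives on the vertices of the graph, runs for $O(n\log^4n)$ steps, and at each step stays or moves to a neighbor.*

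Some loss is necessary when policies do not depend on the demand.

**Proposition 1.** *Consider the $\sqrt n\times\sqrt n$ grid with unit capacities and $T\ge2n$. Suppose each O/D pair follows a path distribution that does not depend on the demand. Then some demand has $\mathrm{total}(f)=\Omega(\log n)\,\mathrm{OPT}_{\rm total}$ on the plain graph, and some demand has $\mathrm{peak}(f)=\Omega(\log n)\,\mathrm{OPT}_{\rm peak}$ on the parking graph. This applies to the team tax for every $\alpha$ and every $R$ that gives all pairs a route.*

*Proof.* The distributions define an oblivious routing of the grid, and every such routing has competitive ratio $\Omega(\log n)$ [18], [19]. So some demand can be carried on simple paths with load at most $1$, while the given distributions put total load $\Omega(\log n)$ on a directed road. This proves the first claim, and it gives $\mathrm{peak}(f)=\Omega(\log n)/T$. Spreading the departures on the simple paths uniformly over $T-n-2\ge T/4$ steps gives $\mathrm{OPT}_{\rm peak}\le4/T$. ∎

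### C. Auxiliary mixing problem

We use the following theorem of Räcke [8], in the form stated in [17, Section 2.1].

**Decomposition theorem.** *There are partitions $\mathcal P_0,\dots,\mathcal P_h$ of $V$ with $h=O(\log n)$, each refining the next. The partition $\mathcal P_0$ consists of singletons, and only $\mathcal P_h$ equals $\{V\}$. Let $S_k(v)$ be the part of $\mathcal P_k$ containing $v$, and for $k\ge1$ let*
$$w_k(v)=c\big(\{v\},V\setminus S_{k-1}(v)\big).$$
*For each $S\in\mathcal P_k$, the demands $w_k(u)w_k(v)/w_k(S)$, $u,v\in S$, can be routed simultaneously inside $G[S]$ with congestion $O(\log^2n)$.*

Here $w_k(X)=\sum_{v\in X}w_k(v)$, and short branches of the decomposition tree are padded by repeating singletons. The demand across a cut of $S$ is at least half the weight of its lighter side. Hence, for some $\sigma=O(\log^2n)$ with $\sigma\ge1$,
$$\min\{w_k(X),w_k(S\setminus X)\}\le\sigma\,c(X,S\setminus X)\qquad(X\subseteq S\in\mathcal P_k).\tag{5}$$
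For $1\le k<h$ and $S\in\mathcal P_k$ we have $w_{k+1}\le w_k$ and $w_{k+1}(S)=c(S,V\setminus S)>0$. Put $\pi_k(v)=w_k(v)/w_k(S_k(v))$ and $\pi_0\equiv1$.

**Transfers.** Fix $S\in\mathcal P_k$ with $k\ge1$. Let $m,m'\ge0$ be vectors on $S$ with equal sums and $|m-m'|\le w_k$. Put $a=(m-m')^+$ and $b=(m'-m)^+$. For $X\subseteq S$, the excess $a(X)-b(X)$ is at most the left side of (5). By max-flow min-cut there is a flow $g\le\sigma c$ in $G[S]$ with supplies $a$ and demands $b$. We cancel cycles to make it acyclic.

The *transfer from $m$ to $m'$* is the following random move. A driver in bay $v^\circ$ stays if $a(v)=0$, and otherwise enters the road with probability $a(v)/m(v)$. At each intersection $u$ she continues to $u'$ or parks in $u^\circ$, with probabilities proportional to $g(u,u')$ and $b(u)$.

By induction along a topological order, initial mass $m$ puts exactly $g$ on the roads and ends as $m'$. Therefore, for any $\beta\ge0$:

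> **(D)** Initial mass at most $\beta m$ puts at most $\beta g$ on the roads and ends at most $\beta m'$.

A transfer occupies a *block* of steps. We use two timings.

- **Spread timing** (for Theorem 1). A block has $\tau\ge2n$ steps. A moving driver leaves at an independent uniform step among the first $\tau-n$ and does not stop on the way. Her trip takes at most $n+1$ steps, so it ends within the block.
- **Batched timing** (for Theorem 2). The non-loop links open one per step. The links from bays to roads come first, then the arcs of $g$ in a topological order of their tails, then the links from roads to bays. A driver waits until her chosen link opens.

Under both timings, the transition probabilities depend only on the current node and time. For spread timing this holds because $a$ and $b$ have disjoint supports, so nobody arrives at a bay that emits drivers. For batched timing it holds because all arrivals at an intersection precede all departures from it.

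A transfer gives no control over which source is matched to which sink. A short sequence of transfers nevertheless mixes the drivers.

**Lemma 2.** *Let $0<\eta\le1/4$ and $S\in\mathcal P_k$, $k\ge1$. There are $r=O(\log n\log(nU/\eta))$ successive transfers $w_k=m_0\to m_1\to\dots\to m_r=w_k$, with every $m_s\le\frac32w_k$, whose combined kernel $K$ satisfies*
$$|K(u,v)-\pi_k(v)|\le\eta\,\pi_k(v)\qquad(u,v\in S,\ w_k(u)>0).$$

*Proof.* See Appendix B. ∎

By adding transfers that move nobody, we use the same $r$ for all parts.

### D. Construction of the nominal policy

The *level-$k$ ascent* from $o$ is the following random path. In a first block the driver moves from $o^-$ to $o^\circ$, at a fixed step that is different for each $o$. Then, for $j=1,\dots,k$ and $S=S_j(o)$:

1. She performs the $r$ transfers of Lemma 2 in $S$.
2. If $j<k$, she performs the transfer in $S$ from $w_{j+1}(S)\pi_j$ to $w_{j+1}$. This is allowed because both vectors lie between $0$ and $w_j$.

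All parts of $\mathcal P_j$ work in the same blocks. They are disjoint, so the level-$k$ ascents from all origins follow one common Markov chain. Let $P_{k,o}$ be the law of the ascent from $o$.

We call the bay in which an ascent ends its *hub*, and write $K_k(o,v)$ for the probability that the hub is $v^\circ$. Stage $j$ starts in the support of $w_j$, so Lemma 2 gives
$$|K_k(o,v)-\pi_k(v)|\le\eta\,\pi_k(v)\ \text{ for }v\in S_k(o),\qquad K_k(o,v)=0\ \text{ otherwise.}\tag{6}$$

**Algorithm 1: Nominal policy design**

1. Set $\eta=(16T^3n^4U^2)^{-1}$, $\zeta=\eta/(n(h+1))$ and $\varepsilon=\zeta^2/4$.
2. Lay out consecutive windows $k=0,\dots,h$. Window $k$ consists of the blocks of the level-$k$ ascent, one middle step, and the same blocks in reverse order.
3. Define weights $W_t^{ij}$ as follows. All weights not listed are zero.
   - The loops at origin and destination lots always have weight $1$.
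   - In the first half of window $k$, the link $o^-\to o^\circ$ has weight $\varepsilon^k$ at its fixed step. Every transition out of a bay or intersection that some ascent can make has its transition probability as weight.
   - At the middle step, the loop at $v^\circ$ has weight $1/\pi_k(v)$ if $\pi_k(v)>0$.
   - The second half is the first half reversed in time and direction, with the same weights. The exception is $o^-\to o^\circ$, which becomes $o^\circ\to o^+$ with weight $1$.
4. Let $Z_T$ be the indicator of the set of destination nodes, and compute
$$Z_t^i=\sum_jW_t^{ij}e^{C_t^{ij}/\alpha}Z_{t+1}^j,\qquad R_t^{ij}=W_t^{ij}e^{C_t^{ij}/\alpha}Z_{t+1}^j/Z_t^i .$$
   Nodes with $Z_t^i=0$ are never reached, and their rows are arbitrary.

Counting each middle step as a block, the number of blocks is
$$B=O(h^2r)=O\big(\log^3n\,\log(nUT)\big).\tag{7}$$

By step 4, the routes from $o$ are the paths of positive weight that end at a destination, and $R(p)$ is proportional to $W(p)e^{C(p)/\alpha}$ on them. So, up to a constant for each team,
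$$J_l(p)=\xi_l(p)+\alpha\log\frac{Q(p)}{W(p)},\tag{8}$$
with $Q_l$ in place of $Q$ under the team tax.

A route leaves its origin lot in some window $k$, which we call its *level*. It then follows an ascent $\gamma$ to a hub $v^\circ$. The remaining links of that window retrace an ascent $\gamma'$ backwards and deliver it to a destination lot $d^+$, which it cannot leave. Conversely, any two level-$k$ ascents with the same hub form a route. Its weight is
$$W(p)=\varepsilon^k\,\frac{P_{k,o}(\gamma)\,P_{k,d}(\gamma')}{\pi_k(v)} .\tag{9}$$
By (6), level-$k$ routes from $o$ to $d$ exist exactly when $S_k(o)=S_k(d)$. In particular, every pair has routes of level $h$.

Let $k_l$ be the least level available to team $l$. The two lemmas below also allow teams with $o_l=d_l$ and $k_l=0$, which arise in the proof of Theorem 2. Among the teams with $k_l=k$, let $x_k(v)$ be the mass with origin $v$ and $y_k(v)$ the mass with destination $v$.

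We compare equilibria with two objects.

- The **reference assignment** $F^\star$ spreads team $l$ over its level-$k_l$ routes in proportion to $W$. Its flows and turning fractions are $f^\star$ and $Q^\star$.
- The **ideal load** $\bar f$ is a sum over levels. Up to and including the middle step of window $k$, mass $x_k(o)$ waits at $o^-$, follows $P_{k,o}$, and stays at its hub. After that step, mass $y_k(d)$ follows the reversal of $P_{k,d}$ and waits at $d^+$. This array need not conserve mass at the hubs.

**Lemma 3.** *In each transfer from $m$ to $m'$ with flow $g$, the ideal load starts with at most $2\kappa m$ in the bays and puts at most $2\kappa g$ on the roads. The same holds for each reversed transfer, read backwards in time.*

*Proof.* Fix $k\ge1$. For $j<k$ and $S\in\mathcal P_j$, a team with $k_l=k$ has at most one endpoint in $S$. Hence
$$x_k(S),\ y_k(S)\le\kappa\,c(S,V\setminus S)=\kappa\,w_{j+1}(S).$$
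The case $j=0$ gives the claim at the start of stage 1. Property (D) carries it from each transfer to the next, except at the start of item 2 of the ascent, where the initial vector is rescaled. There Lemma 2 bounds the mass in bay $v^\circ$ by
$$(1+\eta)\,x_k(S)\,\pi_j(v)\le2\kappa\,w_{j+1}(S)\,\pi_j(v),$$
as required. For the second half of the window, replace $x_k$ by $y_k$. ∎

### E. Equilibrium under the constructed policy

Under the anonymous tax the teams interact, and every unused link offers an unbounded reward. The next lemma shows that the equilibrium still stays close to $F^\star$.

**Lemma 4.** *Consider the weights of Algorithm 1, with either timing and any $\eta\le1/4$, over at most $T$ steps. Let the costs have the form (8) with $0\le\xi_l(p)\le\alpha\eta T$. Then $f^\star\le2\bar f$. At an equilibrium of either tax, every link flow and every node mass is within $4\sqrt{\eta T}\,|D|$ of its value under $F^\star$.*

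*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Use spread timing with $\tau=\lfloor T/B\rfloor$. If $c_0$ is large enough, (7) and the assumption on $T$ give $\tau\ge2n$, and then $\tau\ge T/(2B)$. Steps after the last window are spent in the destination lots.

By (4), $\xi_l(p)\le T\bar C\le\alpha\eta T$, so Lemma 4 applies. By (2), its error term is
$$4\sqrt{\eta T}\,|D|=\frac{|D|}{Tn^2U}\le\frac{\kappa}{T}.$$
This also gives the stated bound on the difference between the two taxes.

At a given step, a road is used by at most one transfer. In that transfer a driver crosses the road at most once, and her departure step is uniform and independent of her path. By Lemma 3,
$$\bar f_t^{uv}\le\frac{2\kappa\sigma c_{uv}}{\tau-n}\le\frac{8\kappa\sigma B\,c_{uv}}{T}.$$
Since $c_{uv}\ge1$, we obtain $\mathrm{peak}(f)\le(16\sigma B+1)\kappa/T$. Now use (2), (7) and $\sigma=O(\log^2n)$. ∎

*Remark.* The decomposition of [8] is not constructed in polynomial time. The algorithm of [20] constructs one with congestion $O(\log^3n)$. With it, both theorems lose one more factor $\log n$, and $R$ is computed in an expected number of real arithmetic operations polynomial in $n$, $U$ and $T$.

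## IV. Illustration

Take the plain graph of the complete network with unit capacities, zero costs, $T=2$ and $R_t^{ij}=1/n$. Let $x(v)$ and $y(v)$ be the masses that start and end at $v$. By Lemma 1, under the team tax every driver passes through a uniformly random hub. Thus $f_0^{uv}=x(u)/n$ and $f_1^{uv}=y(v)/n$, which gives $\mathrm{total}(f)\le2\kappa$ for every demand.

The aggregate turning fractions are $1/n$ at the first step and $y(d)/|D|$ towards $d$ at the second. All routes of a team therefore pay the same anonymous tax, and the two equilibria coincide. Lemma 4 is an approximate version of this for a hierarchy of hubs.

Now raise the capacity of one road to $U$ and place a team of mass $U$ between its ends. The optimal total load is at most $1$, but the same nominal policy puts $U/n$ on roads of unit capacity. Heavy local traffic must therefore be kept out of the global mixing. The factors $\varepsilon^k$ in Algorithm 1 do this: almost all drivers choose the lowest level that serves their trip, without reporting their destinations.

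## V. Conclusion and Future Work

On two-way networks with long horizons, the log-population tax can be tuned once for all demands. Under the assumptions of Theorems 1 and 2, a scalar tax matrix and one nominal policy keep the equilibrium congestion within a polylogarithmic factor of optimal, even when the teams are not observed.

Several questions remain. There is a gap between the upper bounds and the $\Omega(\log n)$ lower bound. That lower bound does not cover the anonymous tax, whose equilibrium can adapt to the demand. We do not know whether Theorem 2 holds for unbounded degrees and capacities, or whether the horizon can be brought close to the diameter. The constructed policy closes links and does not control trip lengths, and condition (4) is demanding when costs are private. Finite populations are not treated here.

## Appendix

We use one standard fact. Let $|D|=1$, and let an assignment have flows $f$ and turning fractions $Q$. The Markov chain with transitions $Q$, started from the origin distribution, has link flows $f$. For another policy $Q'$,
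$$\mathcal K(f\,\|\,Q')=\sum_{t,i,j}f_t^{ij}\log\frac{Q_t^{ij}}{Q_t'^{\,ij}}\ \ge0\tag{10}$$
is the relative entropy between the path laws of the two chains with that initial distribution.

### A. Proof of Lemma 1

Under the team tax, each team faces the anonymous tax of the game in which it is alone. So it suffices to prove existence and uniqueness for the anonymous tax. By scaling, assume $|D|=1$.

*Existence.* Let $\varphi(s)=s\log s$ with $\varphi(0)=0$. Let $F$ minimize the continuous function
$$\Phi(F)=\sum_{l,p}F_l(p)\big[C_l(p)-\alpha\log R(p)\big]+\alpha\sum_{t,i,j}\varphi(f_t^{ij})-\alpha\sum_{t,i}\varphi(f_t^i)$$
over the compact set of assignments.

Suppose a route $p$ of some team has an unused link. Move a small mass $s$ to $p$ from a used route of that team. Then $\Phi$ changes by $\alpha\nu s\log s+O(s)$, where $\nu$ is the number of unused links of $p$ minus the number of its links that leave an empty node. Every link leaving an empty node is unused, and the first unused link leaves an occupied node. So $\nu\ge1$ and $\Phi$ decreases, a contradiction.

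Thus all links of all the teams' routes are used. Hence $\Phi$ is differentiable at $F$, with $\partial\Phi/\partial F_l(p)=J_l(p)$. The first-order conditions are Definition 1.

*Uniqueness.* Let $F$ and $F'$ be equilibria. Adding their inequalities (1) gives $\mathcal K(f\|Q')+\mathcal K(f'\|Q)\le0$. By (10) the two path laws coincide, so $f=f'$.

*Formula (3).* The product of the policy (3) along a route telescopes to $R(p)e^{-C_l(p)/\alpha}$ divided by the value of $z_{l,0}$ at the origin. So all routes of team $l$ have the same cost. ∎

### B. Proof of Lemma 2

This is a weighted form of the argument of [16]. Write $w=w_k$ and $\pi=\pi_k$. Indices range over the support of $w$ in $S$, on which $w\ge1$. Every vector $m_s$ below has this same support.

Let $K$ be the kernel of the transfers chosen so far, and let $m=wK$. Define probability vectors $\rho(v)$ and a potential by
$$\rho(v)_u=\frac{w(u)K(u,v)}{m(v)},\qquad \Psi=\sum_vm(v)\,\|\rho(v)-\pi\|_2^2 .$$
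The $m$-weighted average of the $\rho(v)$ is $\pi$. Initially $\Psi\le2w(S)$.

Suppose the next transfer, from $m$ to $m'$, carries mass $\Gamma(x,y)$ from $x$ to $y$. It replaces $\rho(y)$ by $\sum_x\Gamma(x,y)\rho(x)/m'(y)$. By the variance identity, $\Psi$ decreases by
$$\sum_y\frac1{2m'(y)}\sum_{x,x'}\Gamma(x,y)\,\Gamma(x',y)\,\|\rho(x)-\rho(x')\|^2\ \ge0.\tag{11}$$

Now assume $m=w$ and $\Psi>0$. Let $z$ be a standard Gaussian vector, $q(v)=\langle z,\rho(v)-\pi\rangle$ and $\lambda=2\log(24n^2)$. The variable $\sum_vw(v)q(v)^2$ has mean $\Psi$ and second moment at most $3\Psi^2$. By the Paley–Zygmund inequality, it is at least $\Psi/2$ with probability at least $1/12$. By the Gaussian tail bound, with probability at least $23/24$,
$$(q(x)-q(y))^2\le\lambda\,\|\rho(x)-\rho(y)\|^2\quad\text{for all }x,y.$$
Fix a $z$ with both properties. At most $24$ samples are needed in expectation.

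Let $\mu$ be a $w$-weighted median of $q$. Since $q$ has weighted mean zero, $\sum_vw(v)(q(v)-\mu)^2\ge\Psi/2$. So one of the sets $\{q<\mu\}$ and $\{q>\mu\}$, call it $Y$, satisfies
$$w(Y)\le w(S)/2,\qquad \sum_{y\in Y}w(y)(q(y)-\mu)^2\ge\Psi/4 .$$
Set $m'=\frac32w$ on $Y$ and $m'=\big(1-\frac{w(Y)}{2w(S\setminus Y)}\big)w$ elsewhere. Then $m'$ has the same sum as $w$, and $\frac12w\le m'\le\frac32w$.

In the transfer from $w$ to $m'$, each $y\in Y$ keeps its mass $w(y)$ and receives $w(y)/2$ from outside $Y$. For $x\notin Y$ we have $|q(x)-q(y)|\ge|q(y)-\mu|$. So (11) is at least
$$\frac23\sum_{y\in Y}\sum_{x\notin Y}\Gamma(x,y)\|\rho(x)-\rho(y)\|^2\ \ge\ \frac1{3\lambda}\sum_{y\in Y}w(y)(q(y)-\mu)^2\ \ge\ \frac{\Psi}{12\lambda}.$$
A second transfer, from $m'$ back to $w$, does not increase $\Psi$.

Since $w(S)\le n^2U$, after $O(\log n\log(nU/\eta))$ such pairs we have $\Psi\le(\eta/w(S))^2$. Then
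$$\Big|\frac{K(u,v)}{\pi(v)}-1\Big|=\frac{|\rho(v)_u-\pi(u)|}{\pi(u)}\le w(S)\sqrt\Psi\le\eta .$$
If $w(v)=0$, then $K(u,v)=0$ because $wK=w$. ∎

### C. Proof of Lemma 4

The reference flows are additive over teams. Under the team tax each team plays the anonymous game alone, so that case follows by summing the errors. We therefore treat the anonymous tax, with $|D|=1$. The plan is to build an auxiliary policy $\tilde Q$ and show that both $F^\star$ and the equilibrium are close to it in relative entropy.

*Step 1: the reference assignment.* By (9) and (6), if $S_k(o)=S_k(d)$, the level-$k$ routes from $o$ to $d$ have total weight
$$\varepsilon^k\sum_v\frac{K_k(o,v)K_k(d,v)}{\pi_k(v)}\ \ge\ (1-\eta)\,\varepsilon^k,$$
where the sum is over hubs. Those that begin with a given ascent $\gamma$ have total weight at most $(1+\eta)\varepsilon^kP_{k,o}(\gamma)$. The same holds for a given second half $\gamma'$. Hence, on every link at every step,
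$$f^\star\le\frac{1+\eta}{1-\eta}\,\bar f\le2\bar f.\tag{12}$$

*Step 2: the auxiliary policy.* Put $x_k'=x_k+\zeta$ and $y_k'=y_k+\zeta$. Each of these families has total mass $1+\eta$, and $x_k'(S)=y_k'(S)$ for $S\in\mathcal P_k$. For every level-$k$ route $p$ from any $o$ to any $d$, with $S=S_k(o)=S_k(d)$, define
$$\tilde F(p)=\frac{x_k'(o)\,y_k'(d)}{y_k'(S)}\,\varepsilon^{-k}\,W(p).$$
Let $\tilde f$ and $\tilde Q$ be the flows and turning fractions of $\tilde F$, and let $\tilde x(o)$ be its mass starting at $o$.

By (9) and (6), the $\tilde F$-mass of the level-$k$ routes that begin with an ascent $\gamma$ from $o$ is within a factor $1\pm\eta$ of $x_k'(o)P_{k,o}(\gamma)$. Symmetrically, the mass of those with second half $\gamma'$ is within a factor $1\pm\eta$ of $y_k'(d)P_{k,d}(\gamma')$. Therefore
$$\tilde f\ge(1-\eta)\bar f,\qquad \tilde x(o)\ge(1-\eta)x_k'(o),\qquad \sum_p\tilde F(p)\le(1+\eta)^2.\tag{13}$$

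The measure $\tilde F$ is a product of link weights. To see this, multiply $W$ by $\varepsilon^{-k}x_k'(o)$ on the link $o^-\to o^\circ$ of window $k$, and by $y_k'(d)/y_k'(S_k(d))$ on the link $d^\circ\to d^+$ of that window. For such a measure the turning fractions have the form (3) and telescope, so $\tilde Q(p)=\tilde F(p)/\tilde x(o)$. Thus
$$\frac{\tilde Q(p)}{W(p)}=\varepsilon^{-k}\left[\frac{x_k'(o)}{\tilde x(o)}\cdot\frac{y_k'(d)}{y_k'(S)}\right].$$

This ratio depends only on $o$, $d$ and $k$. By (13) and $\eta\le1/4$, the bracket lies between $\zeta^2/(1+\eta)^3\ge\zeta^2/2$ and $2$. Since $\varepsilon=\zeta^2/4$, the ratio is smallest at the least available level. So every assignment $F$ satisfies
$$\sum_{l,p}F_l(p)\log\frac{\tilde Q(p)}{W(p)}\ \ge\ \sum_{l,p}F_l^\star(p)\log\frac{\tilde Q(p)}{W(p)}.\tag{14}$$

*Step 3: $F^\star$ is close to $\tilde Q$.* On the links used by $F^\star$,
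$$\log\frac{Q_t^{\star ij}}{\tilde Q_t^{ij}}=\log\frac{f_t^{\star ij}}{\tilde f_t^{ij}}+\log\frac{\tilde f_t^i}{f_t^{\star i}} .$$
By (12) and (13), the first term is at most $\log\frac{1+\eta}{(1-\eta)^2}$. By Jensen's inequality and (13), the $f_t^\star$-average of the second is at most $2\log(1+\eta)$. Summing over the steps gives
$$\mathcal K(f^\star\|\tilde Q)\le T\log\frac{(1+\eta)^3}{(1-\eta)^2}\le6\eta T.$$

*Step 4: the equilibrium is close to $\tilde Q$.* Let $F$ be an equilibrium. By (1), (8) and the bound on $\xi_l$,
$$\sum_{l,p}F_l(p)\log\frac{Q(p)}{W(p)}\le\sum_{l,p}F_l^\star(p)\log\frac{Q(p)}{W(p)}+\eta T,$$
and all terms are finite. Subtracting (14) and using (10) gives
$$\mathcal K(f\|\tilde Q)\le\sum_{t,i,j}f_t^{\star ij}\log\frac{Q_t^{ij}}{\tilde Q_t^{ij}}+\eta T=\mathcal K(f^\star\|\tilde Q)-\mathcal K(f^\star\|Q)+\eta T\le7\eta T.$$

The three chains $Q$, $Q^\star$ and $\tilde Q$ are started from the same origin distribution. By Pinsker's inequality, the path laws of the first two are within total variation distance
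$$\sqrt{7\eta T/2}+\sqrt{3\eta T}\le4\sqrt{\eta T}.$$
Link flows and node masses are probabilities of events under these laws, which proves the lemma. ∎

### D. Proof of Theorem 2

We simulate the parking graph of a smaller network inside the plain graph. The main device is a *swap*, in which the contents of two adjacent intersections cross the road between them simultaneously and so do not merge. Constants may depend on $\Delta$ and $U$.

*Step 1: groups.* Root a spanning tree of $G$ and repeatedly cut off a minimal rooted subtree with at least four vertices. Join any remainder, which has at most three vertices, to an adjacent piece. This partitions $V$ into connected groups of between $4$ and $3\Delta+4$ intersections.

Contract the groups, adding the capacities of parallel roads, to obtain a network $G'$ with bounded degrees and capacities. Each team becomes a team of $G'$, possibly with equal origin and destination. Cuts of $G'$ are cuts of $G$, so Lemma 3 holds for $G'$ with the $\kappa$ of $G$.

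Apply steps 1–3 of Algorithm 1 to the parking graph of $G'$, with batched timing and the value of $\eta$ computed from $G$ and $T$. If $G'$ is a single vertex, take $h=0$. Call the result the *logical system*. It has $O(nB)$ steps. At each step at most one non-loop link is open, and each such link is open at most once per block.

*Step 2: simulation.* Keep the four logical nodes of each group at four distinct intersections of that group. A swap along a road $uv$ inside a group is a step with weight $1$ on $u\to v$ and $v\to u$, weight $0$ on the loops at $u$ and $v$, and weight $1$ on all other loops. All other links are closed. Groups are connected and of bounded size, so $O(1)$ swaps produce any placement in a group.

Define weights on the plain graph in three phases.

1. *Gather.* In $O(1)$ deterministic steps of weight $1$, all drivers of a group move along a spanning tree of the group to its root. The origin lot is placed there.
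2. *Simulate.* For each logical step, use $O(1)$ swaps in the groups concerned to bring the ends of its open non-loop link, if there is one, to adjacent intersections. Then make one step that copies the weights of this link and of all logical loops.
3. *Scatter.* Swap each destination lot to the root of its group, and run the gather phase reversed in time and direction. This has exactly one path from the root to each intersection of the group, and no complete path from any other intersection.

These phases take $O(nB)$ steps, which is at most $T$ if $c_1$ is large enough. Fill the remaining steps with waiting. Obtain $R$ by step 4 of Algorithm 1, with every intersection counted as a destination node.

*Step 3: equilibria correspond.* The routes from $o$ to $d$ are in weight-preserving bijection with the logical routes between their groups. In gather, swap and waiting steps, all used turning fractions equal $1$. In the scatter phase all routes of a team use the same links and pay the same finite tax. In the copied steps the turning fractions are those of the logical system.

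So an equilibrium on the plain graph is an equilibrium of the logical system, with costs of the form (8) and $\xi_l(p)\le T\bar C\le\alpha\eta T$. Lemma 4 applies with error $|D|/(Tn^2U)\le\kappa/T$. Each physical link flow is a logical link flow, a logical node mass, or a quantity fixed by the demand. This gives the bound on the difference between the two taxes.

*Step 4: load.* The mass that starts or ends in a group is $O(\kappa)$. This bounds the contents of the lots, the traffic of level $0$, the bay contents during departure and arrival blocks under the ideal load, and the gather and scatter flows.

By Lemma 3 and (D), during transfers and middle steps the ideal load has $O(\kappa)$ in each bay and $O(\kappa\sigma)$ at each logical intersection. By Lemma 4, every logical node therefore holds mass $O(\kappa\sigma)$ at equilibrium, at every step.

In a swap or a copied step, a directed road of $G$ carries at most the content of one logical node. Each group meets $O(1)$ open logical links per block, so each road of $G$ is open in $O(B)$ steps. Hence
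$$\mathrm{total}(f)=O(\sigma B)\,\kappa=O(\log^5n\,\log T)\,\kappa ,$$
and (2) completes the proof. ∎
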